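# Exact Noise Thresholds for Simulated Annealing Type Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the gradient error $\xi_k$ may be in the recursion $X_{k+1}=X_k-a_k(\nabla U(X_k)+\xi_k)+\sqrt{2a_kT_k}\,W_k$ if $X_k$ is to converge in law to the zero-temperature Gibbs measure. The error may depend on the whole past. It consists of a bias, a bounded fluctuation, and a fluctuation with only a $p$th moment, $1<p\le2$. For a Morse function of critical depth $H$, convergence holds when the normalized sizes of these parts are $o(T_k)$, $o(T_k^2)$, and $o(e^{-H/T_k})$. For every Morse function with several global minima, none of the three $o$'s can be replaced by $O$. For arbitrary $C^2$ functions, we obtain convergence with higher powers of $T_k$ and any constant larger than $H$. This contains the theorem of Gelfand and Mitter.

**Key Words.** Simulated annealing, Stochastic gradient, Metastability, Heavy-tailed noise.

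## 1. Introduction

Suppose that a smooth function $U(\cdot)$ is to be minimized over a compact set $D\subset\mathbb R^d$, and that its gradient can be observed only with an error $\xi_k$. To escape from local minima, one adds standard Gaussian vectors $W_k$ to the descent:

$$X_{k+1}=X_k-a_k(\nabla U(X_k)+\xi_k)+b_kW_k,\qquad b_k^2=2a_kT_k.\tag{1.1}$$

Here $T_k\to0$ is the temperature. On the time scale $t_k=\sum_{j<k}a_j$, the recursion approximates

$$dx(t)=-\nabla U(x(t))\,dt+\sqrt{2T(t)}\,dw(t).\tag{1.2}$$

At a fixed temperature, the equilibrium of (1.2) is the Gibbs measure $\pi_T\propto e^{-U/T}dx$.

Gelfand and Mitter [1], building on Chiang, Hwang, and Sheu [2], proved that a confined version of (1.1) converges in law to $\pi_0=\lim_{T\to0}\pi_T$ when this limit exists. Thus the algorithm finds the global minima and selects among them with prescribed probabilities. They take

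$$a_k=A/k,\qquad b_k^2=B/(k\log\log k),\tag{1.3}$$

with $B/A$ in an interval $(C_0,C_1)$. They require the conditional mean and second moment of $\xi_k$ to be $O(k^{-\epsilon})$ and $O(k^{1-\epsilon})$ for some $\epsilon>0$.

The result was extended to $\mathbb R^d$ in [3]. For the diffusion, the best logarithmic cooling constant is the critical depth $H$ of Holley, Kusuoka, and Stroock [4]; see [5] for $\mathbb R^d$ and further history. For the recursion, Pelletier [6] obtained rates of weak convergence. Bras and Pagès [7] treated multiplicative noise and centered gradient errors. Tang and Zhou [8] reached the constant $H$ with exact gradients, a unique global minimum, and $a_kt_k\to0$. Wang and Zhu [9] proved selection laws for singular sets of minima, with exact gradients, polynomially decreasing steps, and a cooling constant above $3/2$ times a barrier height. At a fixed temperature and for strongly convex $U(\cdot)$, Paulin and Whalley [10], [11] showed that light-tailed errors act at second order, and that rare spikes of the same variance do more harm.

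To our knowledge, the size of the errors that annealing tolerates has not been identified. We find it exactly for Morse functions. For (1.3) with any $B/A>2H$, it suffices that

$$\text{bias}=o\Big(\frac1{\log\log k}\Big),\qquad \text{conditional variance}=o\Big(\frac{k}{(\log k)^{2AH/B}}\Big).\tag{1.4}$$

Both orders are best possible when there are several global minima. We also allow infinite variance, and steps that decrease like a power of $T_k$.

Adding up errors over the relaxation time $e^{H/T}$ would require a bias exponentially small in $1/T$. We instead bound the absolute probability current of the diffusion, integrated over all space and time. For a Morse function this bound does not depend on $T$, however long relaxation takes. It follows that the law of the diffusion is insensitive to every adapted drift of size $o(T)$. We then use such a drift to steer the diffusion along the path of the algorithm. An earlier perturbation bound that is free of the relaxation time, for finite homogeneous chains, is due to O'Cinneide [12].

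## 2. Main Results and Discussion

We write $B(x,\rho)$ for a closed ball, $\mu(f)=\int f\,d\mu$, and $\|\mu-\nu\|_{TV}=\sup_A|\mu(A)-\nu(A)|$. The positive constants $c,C$ do not depend on the temperature and may change from line to line.

Let $0<r_0<r_1<r$ and $D=B(0,r)$. We use the confined algorithm of [1]:

$$\begin{aligned}\tilde X_{k+1}&=X_k-a_k(\nabla U(X_k)+\xi_k)+\sqrt{2a_kT_k}\,\sigma(X_k)W_k,\\ X_{k+1}&=\tilde X_{k+1}\ \text{ if }\tilde X_{k+1}\in D,\qquad X_{k+1}=X_k\ \text{ otherwise.}\end{aligned}\tag{2.1}$$

Let $\ell(x,y)$ be the infimum, over paths in $D$ from $x$ to $y$, of the maximum of $U(\cdot)$ on the path. Put

$$H=\sup_{x,y\in D}\big(\ell(x,y)-U(x)-U(y)\big),\qquad \Gamma=\min_{|x|=r_1}U(x)-\max_{|x|=r_0}U(x).$$

Our standing assumptions are these.

**(A1)** $U\in C^2(D)$, $\min U=0$, $\langle\nabla U(x),x\rangle>0$ for $|x|\ge r_0$, and $\Gamma>H$.

**(A2)** $\sigma:D\to[0,1]$ is measurable and equals $1$ for $|x|\le r_1$.

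**(A3)** The positive numbers $a_k,T_k$ satisfy $\sum a_k=\infty$, $T_k\to0$, $a_k=o(T_k)$, and $|1/T_{k+1}-1/T_k|=o(a_ke^{-H/T_k})$.

Let $\{\mathscr F_k\}$ be a filtration for which $X_0\in D$ is $\mathscr F_0$-measurable, and write $E_k=E\{\cdot\mid\mathscr F_k\}$. Fix $p\in(1,2]$ and nonnegative numbers $m_k,u_k,v_k$.

**(A4)** $\xi_k=\bar\xi_k+\xi_k'+\xi_k''$, where $\bar\xi_k$ is $\mathscr F_k$-measurable and $\xi_k',\xi_k'',W_k$ are $\mathscr F_{k+1}$-measurable. We have $E_k\xi_k'=E_k\xi_k''=0$ and

$$|\bar\xi_k|\le m_k,\qquad a_k|\xi_k'|^2\le u_k,\qquad a_k^{p-1}E_k|\xi_k''|^p\le v_k.$$

The vector $W_k$ is standard Gaussian and independent of the $\sigma$-field generated by $\mathscr F_k$ and $\xi_k'$.

The part $\xi_k''$ may depend on $W_k$. As in [1], a penalty function makes $\Gamma$ as large as needed.

By the *Morse case* we mean that $U(\cdot)$ is $C^\infty$, its critical points are nondegenerate, and $H>0$. In that case $\pi_0$ exists and gives each global minimum a mass proportional to $(\det\nabla^2U)^{-1/2}$. Critical values are allowed to coincide.

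**THEOREM 1.** *Consider the Morse case.*

(i) *If*

$$m_k=o(T_k),\qquad u_k=o(T_k^2),\qquad v_k=o(e^{-H/T_k}),\tag{2.2}$$

*then, uniformly over $X_0$ and over all errors satisfying (A4),*

$$\sup\big\{|Ef(X_k)-\pi_{T_k}(f)|:\ |f|\le1,\ \operatorname{Lip}f\le1/T_k\big\}\to0.\tag{2.3}$$

*In particular, $X_k$ converges in law to $\pi_0$.*

(ii) *Suppose that one of the following holds:*

- *$U(\cdot)$ has at least two global minima, and $\liminf m_k/T_k>0$ or $\liminf u_k/T_k^2>0$;*
- *$\liminf v_ke^{H/T_k}>0$.*

*Then there are errors satisfying (A4) for which $X_k$ does not converge in law to $\pi_0$, whatever $X_0$ is.*

So if there are several global minima and the three ratios have limits in $[0,\infty]$, then (2.2) is necessary and sufficient for convergence under all admissible errors. If the global minimum is unique, the last case of (ii) says that convergence in probability to it can fail.

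The next result, which we call the *general case*, needs no nondegeneracy.

**THEOREM 2.** *Suppose that, for some $H_1>H$,*

$$m_k+\frac{u_k}{T_k}+\sqrt{a_kT_k}=o\big(T_k^{3+d/2}\big),\qquad v_k+\frac{|1/T_{k+1}-1/T_k|}{a_k}=o(e^{-H_1/T_k}).$$

*Then (2.3) holds, with the same uniformity. If $\pi_0$ exists, then $Ef(X_k)\to\pi_0(f)$ for every continuous $f(\cdot)$.*

Under (1.3) we have $e^{-H/T_k}=(\log k)^{-2AH/B}$, and (A3) reduces to $B/A>2H$. Taking $p=2$ and $\xi_k'=0$ in Theorem 1 gives (1.4).

The constants of [1] are $C_1=\frac32\Gamma$ and, following [2], $C_0=\frac32\sup(I(x,y)-2U(y))$. Here $I(x,y)$ is the least action $\frac12\int|\dot\phi+\nabla U(\phi)|^2dt$ between critical points. The action of a path is at least twice the height it climbs, so $C_0\ge3H$. Hence the hypotheses of [1] imply those of Theorem 2. The upper bound on $B/A$, and the requirement that $\xi_k$ vanish near $\partial D$, are no longer needed.

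For the proofs it is convenient to work on a torus. Let $U_1(x)=\max_DU+\sum_{l=1}^d\sin^2(x^l/r)$, and let $M$ be the flat torus formed by the period cell of $U_1$ centered at $0$. This cell contains $D$. Put $\hat U=\chi U+(1-\chi)U_1$, where $\chi$ is a smooth, radial, nonincreasing cutoff that equals $1$ for $|x|\le r_1$ and $0$ for $|x|\ge(r_1+r)/2$.

The radial derivative of $\hat U$ is positive for $r_0\le|x|\le r$ and nonnegative in the rest of the cell outside $B(0,r_0)$. Thus $\hat U$ has no new local minima, and it is a Morse function if $U$ is. Its critical depth is again $H$, because radial projection onto $B(0,r_0)$ lowers both functions and a path leaving $D$ has height at least $\max_DU$. The two Gibbs measures differ by $o(1)$ in total variation.

We fix a small $T$ and a potential $V=\hat U+TG_T$. Except in Section 6, $G_T=0$. In the Morse case we allow any family $G_T$ that is bounded in $C^2(M)$ and has $\nabla G_T=0$ on a fixed neighborhood of the critical points.

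Let $\pi\propto e^{-V/T}dx$ on $M$, let $\|\cdot\|_q$ be the norm of $L^q(\pi)$, and set

$$L=T\Delta-\langle\nabla V,\nabla\rangle,\qquad P_t=e^{tL}.$$

We use two known facts about the spectral gap $\lambda$ of $-L$:

$$T\log\lambda\to-H;\qquad ce^{-H/T}\le\lambda\le Ce^{-H/T}\ \text{ in the Morse case}.\tag{2.4}$$

For a fixed smooth potential on a compact manifold, the first is [4, Theorem 1.14]. The second is [13, Theorem 7.1], in the form given in [14, Section 2.1 and Theorem 2.8]. Changing the potential by at most $\alpha$ changes $\lambda$ by a factor of at most $e^{2\alpha/T}$. This extends the first fact to $C^2$ potentials, and both facts to $V$.

Set $\kappa=1$ in the Morse case and $\kappa=3+d/2$ in the general case. Fix $H'\in(H,\Gamma)$, with $H'<H_1$ in the general case. Choose $\rho>0$ so small that

$$\min_{|x|=r_1-2\rho}U-\max_{|x|=r_0+\rho}U>H'.\tag{2.5}$$

In the Morse case, let $x_1,\dots,x_N$ be the local minima, $O_i=B(x_i,2\rho)$, and $\nu_i=\pi(\cdot\mid O_i)$. By decreasing $\rho$, we arrange that the $O_i$ are disjoint subsets of $B(0,r_0)$ on which $\nabla G_T=0$, and that each $U|_{O_i}$ extends to a strongly convex function on $\mathbb R^d$ with bounded Hessian.

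Define

$$\Lambda(\tau)=\sup_{\|g\|_1\le1}\int_0^\tau\|\nabla P_tg\|_1\,dt,\qquad\Lambda=\Lambda(\infty).$$

The probability current of the law $(P_tg)\pi$ is $-T(\nabla P_tg)\pi$, so $T\Lambda$ bounds the integrated current mentioned in Section 1. Let $\mathcal Y(\delta)$ be the class of processes on $M$, with any initial law, that satisfy

$$dy(t)=(-\nabla V(y(t))+\beta(t))\,dt+\sqrt{2T}\,dw(t),\qquad|\beta(t)|\le\delta.$$

Here $w(\cdot)$ is a Wiener process and $\beta(\cdot)$ is progressively measurable, both for some filtration.

The theorems rest on four lemmas. In Lemmas 2 and 3, limits are taken as $T\to0$ and the processes and parameters may depend on $T$, so the conclusions are uniform.

**LEMMA 1.** *For small $T$, $\Lambda\le CT^{-\kappa}$.*

**LEMMA 2.** *Let $\delta=o(T^\kappa)$ and $y\in\mathcal Y(\delta)$. Suppose that $Se^{-H/T}\to\infty$ in the Morse case, or that $S\ge e^{H'/T}$ in the general case. Then $\sup_{t\ge S}\|\operatorname{Law}(y(t))-\pi\|_{TV}\to0$.*

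**LEMMA 3.** *Let $T^{\kappa+1}\le\varepsilon=o(T^\kappa)$, $S=t_k-t_n\le2e^{H'/T}$, and $|X_n|\le r_0+\rho$. For $n\le j<k$, suppose that $a_j\le\varepsilon^2/T$ and that, on $\{|X_j|\le r_1\}$,*

$$\tilde X_{j+1}=X_j-\theta_ja_j\nabla V(X_j)+\sqrt{2\theta_ja_jT}\,\hat W_j+e_j+\eta_j.\tag{2.6}$$

*Here $\theta_j\in[1,2]$ is $\mathscr F_j$-measurable, $\hat W_j,e_j,\eta_j$ are $\mathscr F_{j+1}$-measurable, $\hat W_j$ is standard Gaussian and independent of $\mathscr F_j$, and*

$$|E_je_j|\le\varepsilon a_j,\quad|e_j|\le\varepsilon\sqrt{a_jT}\,(1+|\hat W_j|^2),\quad E_j\eta_j=0,\quad E_j|\eta_j|^p\le a_jv.\tag{2.7}$$

*Suppose that $v(S+\varepsilon^{-p}/T)\to0$ in the Morse case, or that $v(1+S)\varepsilon^{-p}\to0$ in the general case. Then on an enlarged probability space there is $y\in\mathcal Y(C\varepsilon)$ with $y(0)=X_n$ such that*

$$\max_{n\le j\le k}P\{|X_j-y(s_j)|>C\varepsilon\}\to0,\qquad s_j=\sum_{i=n}^{j-1}\theta_ia_i.$$

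**LEMMA 4.** (a) *If $m_k+u_k+v_k\to0$, then $P\{|X_k|>r_0+\rho\}\to0$, uniformly over $X_0$ and the errors.*

(b) *Let $W$ be standard Gaussian, and let $Z$ be independent of $W$, centered, and bounded by $\alpha\le1$. There is a standard Gaussian $\hat W$, a measurable function of $W+Z$ and of the law of $Z$, such that $|W+Z-\hat W|\le2\alpha^2(1+|\hat W|)$.*

Sections 3–5 contain the proofs of the lemmas, and Section 6 that of Theorem 1(ii). The convergence statements follow from the lemmas directly.

**PROOF OF THEOREMS 1(i) AND 2.** Put $T=T_k$ and $V=\hat U$. As in [1] and [2], we freeze the temperature on a final interval $[t_n,t_k]$. Write $S=t_k-t_n$ and $v=\max_{n\le j\le k}v_j$.

In the Morse case, (A3) shows that the increments of $e^{H/T_j}$ are $o(a_j)$. In particular, $e^{H/T}=o(t_k)$. Let $n$ be the last index with $S\ge K_ke^{H/T}$. If $K_k\to\infty$ slowly enough, then $S\le2e^{H'/T}$, $e^{H/T_j}/e^{H/T}\to1$ uniformly on the interval, and $vS\to0$.

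In the general case the increments of $e^{H_1/T_j}$ are $o(a_j)$. Let $n$ be the last index with $S\ge e^{H'/T}$. Then $e^{H_1/T_j}/e^{H_1/T}-1$ and $vS$ are exponentially small in $1/T$.

In both cases $v$ meets the requirement of Lemma 3, and

$$n\to\infty,\qquad\max_{n\le j\le k}|T_j/T-1|=o(T^\kappa).\tag{2.8}$$

Apply Lemma 4(b), conditionally on $\mathscr F_j$, to $W_j$ and $Z_j=-a_j\xi_j'/\sqrt{2a_jT_j}$, for which $|Z_j|^2\le u_j/(2T_j)$. Then (2.6) holds with $\theta_j=1$, $\eta_j=-a_j\xi_j''$, and

$$e_j=-a_j\bar\xi_j+\sqrt{2a_jT_j}\,(W_j+Z_j)-\sqrt{2a_jT}\,\hat W_j.$$

Since $E_je_j=-a_j\bar\xi_j$, the bounds (2.7) and $a_j\le\varepsilon^2/T$ hold with

$$\varepsilon=T^{\kappa+1}+C\max_{n\le j\le k}\big(m_j+u_j/T+\sqrt{a_jT}+|T_j/T-1|\big)=o(T^\kappa).$$

By Lemma 4(a) we may condition on $|X_n|\le r_0+\rho$. Lemma 3 gives $|X_k-y(S)|/T\to0$ in probability. Lemma 2 shows that the law of $y(S)$ is within $o(1)$ of $\pi$ in total variation. This proves (2.3). Continuous test functions are uniform limits of Lipschitz ones. □

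As an example, consider the random directions method discussed in [1]. The gradient is replaced by $d\,h_k^{-1}(U(X_k+h_kD_k)-U(X_k))D_k$, where the $D_k$ are independent uniform unit vectors and $U(\cdot)$ is defined near $D$. The bias is $O(h_k)$ and the fluctuation is bounded. In the Morse case it therefore suffices that $h_k=o(T_k)$ and $a_k=o(T_k^2)$. One may take $T_k=H_1/\log k$ with any $H_1>H$, together with $a_k=(\log k)^{-3}$ and $h_k=(\log k)^{-2}$.

We do not claim that the step condition $a_k=o(T_k)$, or the power $3+d/2$ in Theorem 2, is optimal. The boundary value $B/A=2H$ is not treated.

## 3. Proof of Lemma 1

Let $x(\cdot)$ be the diffusion with generator $L$, and let $q_t$ be its Lebesgue density under an arbitrary initial law. We use two standard bounds:

$$\|\nabla P_tf\|_\infty\le\frac{C\|f\|_\infty}{\sqrt{T\min(t,1)}},\qquad q_t\le C\,(T\min(t,T))^{-d/2}.\tag{3.1}$$

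The first follows from Bismut's formula, since $\nabla^2V$ is bounded. The second is the Gaussian upper bound for Brownian motion with bounded drift [15], applied after dividing space and time by $T$.

Four propositions prepare the proof. The first two are forms of familiar small-noise estimates; see [16] for the escape from a saddle.

**PROPOSITION 1.** *Let $B\subset B'\subset D$ be concentric balls such that $\hat U$ has no critical point in the closed shell between them. Let $0<\gamma<\min_{\partial B'}\hat U-\max_{\partial B}\hat U$. For small $T$ and all $s\ge1$, a process in $\mathcal Y(T)$ started in $B$ reaches $\partial B'$ by time $s$ with probability at most $se^{-\gamma/T}$.*

**PROOF.** Take a small $\alpha>0$ and put $\ell=\max_{\partial B}\hat U+2\alpha$. Let $\chi$ be a smooth cutoff equal to $0$ below $\ell-\alpha$ and to $1$ above $\ell$. Define $\Psi=\chi(V)e^{(1-\alpha)(V-\ell)/T}$ on the shell and $\Psi=0$ on $B$. On the part of the shell where $V\ge\ell$,

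$$L\Psi+\langle\beta,\nabla\Psi\rangle=(1-\alpha)\Psi\Big(\Delta V+\frac{\langle\beta,\nabla V\rangle}T-\frac{\alpha|\nabla V|^2}T\Big)\le0.$$

Elsewhere the left side is at most $C/T$. By Itô's formula, the probability is at most $(Cs/T)\exp(-(1-\alpha)(\min_{\partial B'}V-\ell)/T)$. This suffices when $\alpha$ is small. □

**PROPOSITION 2.** *In the Morse case the following hold.*

(a) *$E\int_0^\tau|\nabla V(x(t))|\,dt\le C(1+\tau\sqrt T)$ for every initial law.*

(b) *For fixed $R$, $\|P_s(x,\cdot)-\nu_i\|_{TV}\to0$ uniformly for $x\in B(x_i,R\sqrt T)$ and $T^{-1/2}\le s\le T^{-1}$.*

(c) *For each $\alpha>0$ there is $K$ such that, for $\tau=K/\sqrt T$ and small $T$,*

$$\sup_{x\in M}\Big\|P_\tau(x,\cdot)-\sum_i\omega_i(x)\nu_i\Big\|_{TV}\le\alpha,$$

*where the $\omega_i(x)$ are measurable probability weights.*

**PROOF.** (a) For each critical point $z$, put $B_z=B(z,R\sqrt T)$. The quantity $|\nabla V|$ is comparable to the distance from the critical set. Choose $R$ so that $T|\Delta V|\le\frac14|\nabla V|^2$ outside $\bigcup B_z$.

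We use a smoothed form of Łojasiewicz's length argument. Define $\psi$ by $\psi(0)=0$ and

$$\psi'(s)=\sum_z\big((s-V(z))^2+T^2\big)^{-1/4}.$$

Then $\psi(V)$ is bounded uniformly in $T$, and $T|\psi''|\le\psi'/4$. Hence

$$L\psi(V)\le\psi'(V)\big(T\Delta V-\tfrac34|\nabla V|^2\big).$$

Since $|V(x)-V(z)|\le C|x-z|^2$, we have $\psi'(V)|\nabla V|\ge c$ outside $\bigcup B_z$. Therefore

$$L\psi(V)\le-c|\nabla V|\le-c'\sqrt T\qquad\text{outside }\textstyle\bigcup B_z.\tag{3.2}$$

Inside the balls, $L\psi(V)$ and $|\nabla V|$ are at most $C\sqrt T$. Itô's formula gives (a).

(b) Replace $V$ by its strongly convex extension from $O_i$. By Proposition 1, the two diffusions agree up to time $1/T$ with probability $1-o(1)$. The new diffusion contracts exponentially under synchronous coupling. By the gradient bound in (3.1), its law at time $s$ is within $CT^{-1/2}e^{-cs}$ of its Gibbs measure. That measure is within $o(1)$ of $\nu_i$.

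(c) By (3.2), the mean time to reach $\bigcup B_z$ from any point is at most $C/\sqrt T$. Start in $B_z$, where $z$ is not a local minimum. A *round* consists of running for one unit of time and then waiting until the process is in $\bigcup B_{z'}$.

As $T\to0$, the variable $(x(1)-z)/\sqrt T$ is approximated in probability by the solution of the linearized equation, uniformly in the starting point. That solution is Gaussian, with bounded mean and a fixed nonsingular covariance. Since $\nabla^2V(z)$ has a negative eigenvalue, for each $K'$ we have

$$P\{V(x(1))\le V(z)-K'T\}\ge c(K')>0$$

when $T$ is small.

Outside the balls $Le^{V/2T}\le0$, and on any $B_{z'}$ with $V(z')\ge V(z)$ we have $V\ge V(z)-CT$. Given the event just described, optional stopping shows that the round ends in such a ball with probability at most $e^{(C-K')/2}$. Choose $K'$ to make this at most $1/2$.

Each round thus ends at a strictly lower critical value with probability at least $c$. There are finitely many critical points, so the expected number of rounds needed to reach $\bigcup_iB_{x_i}$ is bounded. The mean hitting time of this set is therefore at most $C/\sqrt T$. For large $K$, the hitting time is below $\tau/2$ with probability at least $1-\alpha/2$. Now apply (b) and the strong Markov property. □

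**PROPOSITION 3.** *We have $\Lambda(2)\le C/T$. In the Morse case, $\Lambda(K/\sqrt T)\le C_K/T$ for every fixed $K$.*

**PROOF.** It suffices to consider $g\ge0$ with $\|g\|_1=1$. Start $x(\cdot)$ from $g\pi$, so that $q_t\,dx=P_tg\,d\pi$. Put $J(t)=\int|\nabla q_t|^2/q_t\,dx$. Then

$$\|\nabla P_tg\|_1=\int|\nabla q_t+q_t\nabla V/T|\,dx\le\sqrt{J(t)}+T^{-1}E|\nabla V(x(t))|.\tag{3.3}$$

The entropy $\int q_t\log q_t\,dx$ is bounded below and has derivative $-TJ(t)+\int q_t\Delta V\,dx$. By (3.1), for $0<s\le1\le\tau$,

$$T\int_s^\tau J(t)\,dt\le C\Big(\tau+\log\frac1{sT}\Big).$$

Integrating against $\frac12s^{-1/2}ds$ on $(0,1)$ gives

$$T\int_0^\tau\min(t,1)^{1/2}J(t)\,dt\le C(\tau+\log(1/T)).$$

By the Cauchy–Schwarz inequality, $\int_0^\tau\sqrt{J}\,dt\le CT^{-1/2}(\tau+\log(1/T))$. The last term of (3.3) is controlled by the boundedness of $\nabla V$ when $\tau=2$, and by Proposition 2(a) when $\tau=K/\sqrt T$. □

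The next estimate does not involve the spectral gap. It uses truncation, as in the theory of elliptic equations with $L^1$ data [17]. The cuts are made at a median value in each well.

**PROPOSITION 4.** *Suppose that every $P_\tau(x,\cdot)$ is within total variation distance $1/4$ of a mixture of $n$ given probability measures. Then, for $f\in C^2(M)$,*

$$\|\nabla f\|_1\le15(n+1)\Lambda(\tau)\|Lf\|_1.$$

**PROOF.** Choose a median of $f$ under each of the $n$ measures. These numbers cut a bounded open interval containing $f(M)$ into at most $n+1$ open intervals. Let $I$ be one of them. The set $A=\{f\notin I\}$ has mass at least $1/2$ under each measure, so $P_\tau1_A\ge1/4$.

Let $\phi\ge0$ be smooth and supported in $I$, with $|\phi'|\le1$ and $\int|\phi''|\le4$. Put $g=\phi(f)$. Choose a primitive $\Psi$ of $|\phi''|$ with $|\Psi|\le2$. Integration by parts gives

$$T\int|\phi''(f)|\,|\nabla f|^2d\pi=-\int\Psi(f)Lf\,d\pi\le2\|Lf\|_1.$$

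Since $Lg=\phi'(f)Lf+T\phi''(f)|\nabla f|^2$, it follows that $\|Lg\|_1\le3\|Lf\|_1$. As $g$ vanishes on $A$, the symmetry of $P_\tau$ yields

$$\tfrac14\|g\|_1\le\int gP_\tau1_A\,d\pi=\int_A(P_\tau g-g)\,d\pi\le\tau\|Lg\|_1.$$

Now take gradients in the identity

$$g=\frac1\tau\int_0^\tau P_tg\,dt-\int_0^\tau\Big(1-\frac t\tau\Big)P_tLg\,dt.$$

We obtain $\|\nabla g\|_1\le\Lambda(\tau)(\|g\|_1/\tau+\|Lg\|_1)\le15\Lambda(\tau)\|Lf\|_1$.

Let $\phi$ approximate the distance to the complement of $I$, so that $|\phi'|\to1$ on $I$ except at its midpoint. Since $\nabla f=0$ almost everywhere on each level set of $f$, Fatou's lemma and summation over the intervals finish the proof. □

**PROOF OF LEMMA 1.** *The general case.* By (3.1), Proposition 4 applies with $\tau=1$ and $n\le CT^{-d/2}$: use the measures $P_1(z,\cdot)$ for $z$ in a $c\sqrt T$-net. Thus

$$\|\nabla f\|_1\le CT^{-1-d/2}\|Lf\|_1.\tag{3.4}$$

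Let $\|g\|_1\le1$ and $h=P_1g$, so that $\|h\|_\infty\le e^{C/T}$. For $|f|\le1$, the function $\phi(z)=\int fP_zh\,d\pi$ is analytic in the right half-plane. It is bounded there by $e^{C/T}$, and by $1$ on the positive axis. The three lines theorem in the variable $\log z$ gives $|\phi(z)|\le e^{C|\arg z|/T}$. Cauchy's estimate on the disc $|z-t|\le Tt$ now gives

$$\|LP_th\|_1\le\frac C{Tt}.$$

The spectral theorem and (2.4) also give $\|LP_th\|_1\le\|h\|_2/(\lambda t^2)\le e^{C'/T}/t^2$. Use the first bound up to $t=e^{C'/T}$ and the second afterward. Then $\int_1^\infty\|LP_th\|_1dt\le C/T^2$, and (3.4) yields $\Lambda\le\Lambda(2)+CT^{-3-d/2}$.

*The Morse case.* Let $\alpha\le1/4$ be a constant, depending only on $N$, to be fixed below. Take $\tau$ from Proposition 2(c). On complex $L^1(\pi)$, define

$$Qg=\sum_i\pi(g\omega_i)\,\frac{d\nu_i}{d\pi}.$$

This is a contraction of rank at most $N$, and $\|P_\tau-Q\|\le2\alpha$.

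Some monic polynomial $\phi$ of degree $N+1$, with roots in the closed unit disc, annihilates $Q$. Choose a circle centered at $0$, with radius in $[1/4,1/2]$, whose distance from the roots is at least $c_N>0$. On this circle,

$$(z-Q)^{-1}=\frac1{\phi(z)}\,\frac{\phi(z)-\phi(Q)}{z-Q}$$

has norm at most $C_N$, because the last quotient is a polynomial in $z$ and $Q$ with bounded coefficients.

Fix $\alpha$ so that $2\alpha C_N\le1/2$. The resolvents of $Q+s(P_\tau-Q)$, $0\le s\le1$, are then bounded by $2C_N$ on the circle. Their Riesz projections for the exterior of the circle vary continuously and hence have constant rank. So the projection $\Pi$ belonging to $P_\tau$ has rank at most $N$. Contour integration gives $\|P_\tau^n(1-\Pi)\|\le C2^{-n}$ for $n\ge0$. Consequently, for real $g$ with $\|g\|_1\le1$,

$$\int_0^\infty\|\nabla P_t(1-\Pi)g\|_1dt\le\Lambda(\tau)\sum_{n\ge0}\|P_\tau^n(1-\Pi)g\|_1\le C\Lambda(\tau).\tag{3.5}$$

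The range of $\Pi$ is invariant under $P_\tau$ and under complex conjugation. It lies in the range of $P_\tau$, hence in $C^2(M)$. By self-adjointness it is spanned by real eigenfunctions of $L$.

In their real span choose an Auerbach basis for $\|\cdot\|_1$, that is, a basis of unit vectors whose coordinate functionals have norm one. Each coordinate of $P_t\Pi g$ is bounded by $\|\Pi g\|_1\le C$ and is a sum of at most $N$ real exponentials. Its derivative either vanishes identically or has fewer than $N$ zeros. Its total variation on $[0,\infty)$ is therefore at most $2NC$. Hence

$$\int_0^\infty\|LP_t\Pi g\|_1dt\le2N^2C,$$

whatever the eigenvalues are. Proposition 4 now gives $\int_0^\infty\|\nabla P_t\Pi g\|_1dt\le C\Lambda(\tau)$. With (3.5) and Proposition 3, this proves $\Lambda\le C/T$. □

## 4. Proof of Lemma 2

We first show that a law with bounded density relative to $\pi$ is barely affected by the extra drift. We then reduce an arbitrary initial law to such laws.

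Let $y\in\mathcal Y(\delta)$, and let $\mu_t$ be the law of $y(t)$. As in Markovian projection [18], put $\bar\beta_t(x)=E\{\beta(t)\mid y(t)=x\}$, in a jointly measurable version bounded by $\delta$. For smooth $g$, Itô's formula gives

$$\mu_t(g)=\mu_0(P_tg)+\int_0^t\mu_s\big(\langle\bar\beta_s,\nabla P_{t-s}g\rangle\big)\,ds.\tag{4.1}$$

By (3.1) and Gronwall's inequality with kernel $(t-s)^{-1/2}$, equation (4.1) has at most one solution among locally bounded families of signed measures with a given initial value. That solution is the evolution under the Markov diffusion with drift $-\nabla V+\bar\beta$. This evolution is linear and preserves positivity and mass. We may therefore split $\mu_t$ into parts at any time and evolve them separately.

Girsanov's theorem and Pinsker's inequality give

$$\big\|\operatorname{Law}\big(y(t+s)\mid\text{past up to }t\big)-P_s(y(t),\cdot)\big\|_{TV}\le\delta\sqrt{s/T}.\tag{4.2}$$

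**PROPOSITION 5.** *Let $\delta\Lambda\le1/4$. Let $\mu_t$ solve (4.1) with $\mu_0=h\pi$, where $h\ge0$ is bounded and $\pi(h)\le1$. Then $\mu_t=h_t\pi$, and for all $t$ and all Borel sets $A$,*

$$\|h_t-P_th\|_\infty\le2\delta\Lambda\|h\|_\infty,\tag{4.3}$$

$$|\mu_t(A)-\pi(h)\pi(A)|\le2\delta\Lambda+\big(2\|h\|_\infty\pi(A)\big)^{1/2}e^{-\lambda t/3}.\tag{4.4}$$

**PROOF.** If $\mu_s=h_s\pi$, the integral in (4.1) is at most $\delta\Lambda\|g\|_1\sup_s\|h_s\|_\infty$ in absolute value. By duality, (4.1) is a fixed point equation for bounded families $\{h_t\}$, with contraction constant $\delta\Lambda$. Its solution satisfies $\sup_t\|h_t\|_\infty\le\frac43\|h\|_\infty$. Uniqueness identifies this solution with $\mu_t$, and (4.3) follows.

For (4.4) we pass from stability to merging, in the manner of Saloff-Coste and Zúñiga [19]. Let $\pi_t'$ solve (4.1) with initial value $\pi$. By (4.3), $|d\pi'_t/d\pi-1|\le2\delta\Lambda\le1/2$. Hence

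$$\operatorname{Var}_{\pi_t'}(f)\le\frac{3T}\lambda\int|\nabla f|^2d\pi_t'.$$

If the total drift is smooth, then $f_t=d\mu_t/d\pi_t'$ satisfies

$$\frac d{dt}\operatorname{Var}_{\pi_t'}(f_t)=-2T\int|\nabla f_t|^2d\pi_t',$$

because $\mu_t$ and $\pi'_t$ solve the same forward equation. Thus $\operatorname{Var}_{\pi_t'}(f_t)\le\|h\|_\infty e^{-2\lambda t/3}$, and the Cauchy–Schwarz inequality gives (4.4).

In general, mollify the total drift. This increases $\delta$ by an arbitrarily small amount. The solutions converge in total variation, by the Gronwall estimate above and dominated convergence, since $\mu_s$ has a density. □

**PROOF OF LEMMA 2.** By Lemma 1, $\delta\Lambda\to0$.

In the general case, (3.1) and (4.2) show that $\mu_1$ has a part of mass $1-o(1)$ whose density relative to $\pi$ is at most $e^{C/T}$. By (2.4), $\lambda S\ge e^{c/T}$. Applying (4.4) to this part proves the assertion.

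In the Morse case we move the mass down one level at a time. Let $\ell_1>\dots>\ell_l=0$ be the distinct values of $U(x_i)$. Let $O^j$ be the union of those $O_i$ with $U(x_i)\ge\ell_j$, and put $O^0=\varnothing$. By Laplace's method, $\pi(O_i)$ is comparable to $e^{-U(x_i)/T}$.

Fix $\alpha>0$ and take $\tau$ from Proposition 2(c). Put $s=(S-\tau)/l$, so that $\lambda s\to\infty$. For $t\ge\tau$ and small $T$, (4.2) shows that the measures $\mu_t\wedge\nu_i$ together carry mass at least $1-2\alpha$. The $i$th of them has density at most $1/\pi(O_i)$.

Let $1\le j<l$. Then $\pi(O^j)\to0$, and $\pi(O^j)/\pi(O_i)\le C$ whenever $U(x_i)\le\ell_j$. Apply (4.4) to the parts with such indices $i$. The remaining mass is at most $\mu_t(O^{j-1})+2\alpha$, so

$$\mu_{t+s}(O^j)\le\mu_t(O^{j-1})+2\alpha+o(1).$$

For the global minima, $\pi(O_i)\ge c$. Applying (4.4) to their parts gives

$$\|\mu_{t+s}-\pi\|_{TV}\le\mu_t(O^{l-1})+2\alpha+o(1).$$

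These $l$ inequalities are uniform in $t\ge\tau$. Together they give $\sup_{t\ge S}\|\mu_t-\pi\|_{TV}\le2l\alpha+o(1)$, and $\alpha$ is arbitrary. □

## 5. Proofs of Lemmas 3 and 4

A drift of size $C\varepsilon$ can correct a discrepancy of size $\varepsilon$ anywhere. A larger discrepancy dies out by itself near a local minimum, where $V$ is strongly convex. We begin by showing that the process is rarely anywhere else.

**PROPOSITION 6.** *In the Morse case, for small $T$, $y\in\mathcal Y(T)$, and $t\ge1/T$,*

$$P\Big\{y(t)\notin\bigcup_iB(x_i,\rho/2)\Big\}\le e^{-c/\sqrt T}.$$

**PROOF.** Choose $\rho'$ so that Proposition 1 applies to each pair $B(x_i,\rho')\subset B(x_i,\rho/2)$. Take $\tau$ from Proposition 2(c) with $\alpha=1/4$. By (4.2), each time interval of length $\tau$ ends in $\bigcup B(x_i,\rho')$ with conditional probability at least $1/2$. There are at least $c/\sqrt T$ consecutive such intervals in $[t-1/T,t]$. After the first success, the probability of leaving the larger ball by time $t$ is at most $T^{-1}e^{-\gamma/T}$. □

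**PROOF OF LEMMA 3.** For small $T$ we have $a_j\le\varepsilon\le T$ and $\sqrt{a_jT}\le\varepsilon$. Also $a_j/T\to0$ uniformly in $j$.

*The diffusion.* By adding independent Brownian bridges, construct a Wiener process with $w(t_{j+1})-w(t_j)=\sqrt{a_j}\,\hat W_j$. Include the bridges before $t_j$ in $\mathscr F_j$. Regard $V$ as periodic on $\mathbb R^d$. Let $z(t_n)=X_n$ and

$$dz=\theta_j(-\nabla V(z)+\beta_j)\,dt+\sqrt{2\theta_jT}\,dw\qquad\text{on }[t_j,t_{j+1}].$$

The $\mathscr F_j$-measurable vectors $\beta_j$, with $|\beta_j|\le1$, are chosen below. After $t_k$ use $\theta=1$ and $\beta=0$. Write $z_j=z(t_j)$. Running $z$ on the clock $\int\theta\,dt$ defines $y$, with $y(s_j)=z_j$.

Put $\Omega_j=1+a_j^{-1/2}\sup_{t_j\le t\le t_{j+1}}|w(t)-w(t_j)|$. This variable is independent of $\mathscr F_j$ and has Gaussian tails. On $[t_j,t_{j+1}]$,

$$|z(t)-z_j|\le C\sqrt{a_jT}\,\Omega_j.\tag{5.1}$$

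*The light-tailed errors.* Define $\zeta_n=0$ and

$$g_j=e_j+\theta_j\int_{t_j}^{t_{j+1}}(\nabla V(z(t))-\nabla V(z_j))\,dt,\qquad\zeta_{j+1}=(1-a_j)\zeta_j+g_j.$$

By (2.7) and (5.1), $|E_jg_j|\le C\varepsilon a_j$ and $|g_j|\le C\varepsilon\sqrt{a_jT}\,\Omega_j^2$. For a unit vector $\mathbf n$, the inequality $e^x\le1+x+x^2e^{|x|}$ and the fact that $a_j/T\to0$ give

$$E_j\exp\big(\langle\mathbf n,g_j\rangle/(\varepsilon T)\big)\le e^{Ca_j/T}.$$

Hence $Y_j=\exp(\langle\mathbf n,\zeta_j\rangle/(\varepsilon T))$ satisfies

$$E_jY_{j+1}\le Y_j^{1-a_j}(e^{C/T})^{a_j}\le Y_j+a_je^{C/T}.$$

The maximal inequality yields $P\{\max_jY_j\ge e^{K/T}\}\le(1+Se^{C/T})e^{-K/T}$. Apply this to the signed coordinate vectors. There is then a constant $K_0$, independent of the choice of the $\beta_j$, such that

$$P\{\max_j|\zeta_j|>K_0\varepsilon\}\to0.\tag{5.2}$$

*The steering drift.* Put $\Delta_n=0$ and $\Delta_j=\tilde X_j-z_j-\zeta_j$ for $j>n$. Call an index $j$ *good* if the following hold:

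1. $|\zeta_j|\le K_0\varepsilon$ and $|z_j|\le r_1-2\rho$.
2. Either $|\Delta_j|\le\varepsilon$, or we are in the Morse case with $|\Delta_j|\le\rho$ and $z_j\in\bigcup_iB(x_i,\rho)$.

Let $j^*$ be the first index in $[n,k]$ that is not good, with $j^*=\infty$ if there is none. For $n<j<j^*$ we have $|\tilde X_j|\le r_1$, so $X_j=\tilde X_j$. Thus (2.6) applies for $j<\min(j^*,k)$ and gives

$$\Delta_{j+1}=\Delta_j-\theta_ja_j\big(\nabla V(X_j)-\nabla V(z_j)+\beta_j\big)+a_j\zeta_j+\eta_j.$$

Set $\beta_j=0$ for $j\ge j^*$. For $j<j^*$, set

$$\beta_j=\frac{\zeta_j}{\theta_j}-\nabla V(X_j)+\begin{cases}\nabla V(z_j)+\Delta_j,&|\Delta_j|\le\varepsilon,\\ \nabla V(z_j+\Delta_j),&|\Delta_j|>\varepsilon.\end{cases}$$

Since $\nabla V$ is Lipschitz, $|\beta_j|\le C\varepsilon$, so $y\in\mathcal Y(C\varepsilon)$. For $j<\min(j^*,k)$ we obtain

$$\Delta_{j+1}=\bar\Delta_j+\eta_j,\qquad|\bar\Delta_j|\le(1-ca_j)|\Delta_j|,\tag{5.3}$$

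with $\bar\Delta_j$ measurable for $\mathscr F_j$. In the first case, $\bar\Delta_j=(1-\theta_ja_j)\Delta_j$. In the second, $\bar\Delta_j=\Delta_j-\theta_ja_j(\nabla V(z_j+\Delta_j)-\nabla V(z_j))$, and both points lie in one $O_i$, where $V$ is strongly convex.

By (5.2), (2.5), and Proposition 1, condition 1 holds at all indices with probability $1-o(1)$. It remains to treat condition 2.

*The heavy-tailed errors.* In the general case, put $F\equiv1$. In the Morse case, let $F:M\to[0,1]$ be smooth, equal to $0$ on each $B(x_i,\rho/2)$, equal to $1$ outside $\bigcup B(x_i,\rho)$, and radial and nondecreasing about $x_i$ in between. Put $\Phi=\varepsilon^{-pF}$. If condition 1 holds at $j$ and condition 2 fails, then

$$\Phi(z_j)|\Delta_j|^p\ge\min(1,\rho^p).\tag{5.4}$$

Since $\langle\nabla V,\nabla F\rangle\ge0$ and $\log(1/\varepsilon)=O(\log(1/T))$, we have $L\Phi+\langle\beta_j,\nabla\Phi\rangle\le o(1)\Phi$. Let $R_j=\min(\Phi(z_{j+1})/\Phi(z_j),2)$. Itô's formula and (5.1) give

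$$E_jR_j\le1+o(a_j),\qquad|R_j-1|\le C\log(1/T)\sqrt{a_jT}\,\Omega_j.$$

With $p'=p/(p-1)\ge2$, it follows that $E_j|R_j-1|^{p'}=o(a_j)$. It also follows that

$$P\{R_j=2\}\le C\exp\Big(-\frac c{a_jT\log^2T}\Big)\le a_je^{-\Gamma/T}.$$

Put $\hat\Phi_j=\Phi(z_n)\prod_{i=n}^{j-1}R_i$. Then $\hat\Phi_j\le\Phi(z_j)$, and equality holds for all $j$ with probability at least $1-Se^{-\Gamma/T}=1-o(1)$.

For $1<p\le2$ we have

$$|x+y|^p\le|x|^p+p|x|^{p-2}\langle x,y\rangle+C|y|^p.\tag{5.5}$$

Apply this to (5.3) and multiply by $R_j$. Since $E_j\eta_j=0$, we may replace $R_j$ by $R_j-1$ in the expectation of the linear term. Young's inequality gives

$$|\bar\Delta_j|^{p-1}|R_j-1|\,|\eta_j|\le|\bar\Delta_j|^p|R_j-1|^{p'}+|\eta_j|^p.$$

Consequently, for $j<\min(j^*,k)$ and small $T$,

$$E_j\{R_j|\Delta_{j+1}|^p\}\le(1+o(a_j))|\bar\Delta_j|^p+Ca_jv\le|\Delta_j|^p+Ca_jv.$$

Multiplying by $\hat\Phi_j$ and summing, we find

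$$E\{\hat\Phi_{j^*\wedge k}|\Delta_{j^*\wedge k}|^p\}\le Cv\sum_{j=n}^{k-1}a_jE\Phi(z_j).\tag{5.6}$$

In the general case the right side is $CvS\varepsilon^{-p}$, which tends to $0$. In the Morse case, (5.1) gives $E_j\Phi(z(t))\ge\Phi(z_j)/2$ on $[t_j,t_{j+1}]$. By Proposition 6,

$$\sum_ja_jE\Phi(z_j)\le2\int_0^{2S}E\Phi(y(s))\,ds\le C(S+\varepsilon^{-p}/T),$$

so the right side of (5.6) again tends to $0$. With (5.4), this proves $P\{j^*\le k\}\to0$.

Finally, (5.3) and (5.5) without weights give

$$E\{|\Delta_{j+1}|^p;\ j+1\le j^*\}\le(1-ca_j)E\{|\Delta_j|^p;\ j\le j^*\}+Ca_jv.$$

These expectations are therefore at most $Cv=o(\varepsilon^p)$. Since $X_j-z_j=\Delta_j+\zeta_j$ before $j^*$, the lemma follows from Markov's inequality and (5.2). □

**PROOF OF LEMMA 4.** (a) Let $\phi$ be a radial, nondecreasing $C^2$ function on $\mathbb R^d$, with bounded first and second derivatives, equal to $(|x|-r_0)_+^3$ on $D$. Then $\phi(X_{k+1})\le\phi(\tilde X_{k+1})$, and (A1) gives $\langle\nabla U,\nabla\phi\rangle\ge c\phi$ on $D$.

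The first-order Taylor remainder of $\phi$ at an increment $h=h'+h''$ is at most

$$C\min(|h|^2,|h|)\le C(|h'|^2+|h''|^p).$$

Take $h=\tilde X_{k+1}-X_k$ and $h''=-a_k\xi_k''$. For large $k$,

$$E\phi(X_{k+1})\le(1-ca_k)E\phi(X_k)+Ca_k(m_k+a_k+T_k+u_k+v_k).$$

Since $\sum a_k=\infty$, we obtain $E\phi(X_k)\to0$ uniformly.

(b) This is a pointwise version, for bounded $Z$, of the Gaussian convolution inequality of [10]. The laws of $W+sZ$, $0\le s\le1$, solve the continuity equation with velocity

$$\Theta_s(x)=\frac{E\{Ze^Y\}}{E\{e^Y\}},\qquad Y=s\langle Z,x\rangle-\tfrac12s^2|Z|^2.$$

This field is bounded and Lipschitz in $x$. Its time-one flow $\Psi$ is therefore a bijection that carries the law of $W$ to that of $W+Z$.

The ratio $E\{Ze^{tY}\}/E\{e^{tY}\}$ vanishes at $t=0$. Its derivative in $t$ is the covariance of $Z$ and $Y$ under a tilted law, so it has norm at most $\alpha(\alpha|x|+\alpha^2)$. Thus $|\Theta_s(x)|\le\alpha^2(1+|x|)$. Gronwall's inequality gives $|\Psi(x)-x|\le2\alpha^2(1+|x|)$. Take $\hat W=\Psi^{-1}(W+Z)$. □

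## 6. Proof of Theorem 1(ii)

In each construction $c_0>0$ is a small constant, and we set $\xi_j=0$ for finitely many initial indices. Thus (A4) holds under the relevant lower bound.

The first two constructions change the weight of one global minimum, say $x_1$. Choose $h>0$ so small that the component $O$ of $\{U<3h\}$ containing $x_1$ lies in $B(0,r_0)$ and has no other critical point in its closure. Let $\chi_0:\mathbb R\to[0,c_0]$ be smooth, not identically zero, and supported in $(h,2h)$. Put

$$\chi=1_O\,\chi_0(U),\qquad G_T(x)=1_O(x)\int_{U(x)}^\infty\frac{\chi_0(s)}{1+T\chi_0(s)}\,ds.$$

This family $G_T$ is of the kind allowed in Section 2, and $\nabla V=\nabla\hat U/(1+T\chi)$.

Let $f$ be Lipschitz on $M$, equal to $1$ at $x_1$ and to $0$ at the other global minima. We have $G_T(x_1)\to\int\chi_0>0$, while $G_T$ vanishes near the other global minima. Laplace's method gives

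$$\lim_{T\to0}\pi(f)<\pi_0(f).\tag{6.1}$$

Put $T=T_k$ and choose $n$ as in the proof of Theorem 1(i). Then (2.8) holds and $Se^{-H/T}\to\infty$.

*Bias.* Take

$$\xi_j=\bar\xi_j=-\frac{T_j\chi(X_j)}{1+T_j\chi(X_j)}\,\nabla U(X_j),$$

so that $|\bar\xi_j|\le Cc_0T_j$. By (2.8), conditions (2.6) and (2.7) hold with $\theta_j=1$, $\hat W_j=W_j$, $\eta_j=0$, and some $\varepsilon=o(T)$.

*Bounded fluctuations.* Take $\xi_j=\xi_j'=-T_j\sqrt{2\chi(X_j)/a_j}\;\mathbf r_j$, where the coordinates of $\mathbf r_j$ are fresh independent random signs. Then $a_j|\xi_j'|^2\le2dc_0T_j^2$. In Lemma 4(b) we now have $Z=\alpha\mathbf r_j$ with $\alpha^2=T_j\chi(X_j)$. The flow in the proof of that lemma acts on each coordinate with velocity

$$\alpha\tanh(s\alpha x)=s\alpha^2x+O(\alpha^3x^2).$$

Hence

$$W_j+\alpha\mathbf r_j=\sqrt{1+\alpha^2}\;\hat W_j+O\big(\alpha^3(1+|\hat W_j|^2)\big).$$

The remainder is conditionally centered, because all the other terms are. So (2.6) and (2.7) hold with $\theta_j=1+T\chi(X_j)$, $\eta_j=0$, and some $\varepsilon=o(T)$.

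In both constructions Lemmas 4(a) and 3 apply. Using (5.1), the fact that $\theta_j=1+O(T)$, and Lemma 2, we obtain

$$\frac1S\sum_{j=n}^{k-1}a_jEf(X_j)=\frac1S\int_0^SEf(y(s))\,ds+o(1)=\pi(f)+o(1).$$

If $X_j$ converged in law to $\pi_0$, the left side would tend to $\pi_0(f)$. This contradicts (6.1).

*Heavy-tailed fluctuations.* Now let $V=\hat U$. We first find a well that relaxes slowly. Let $L\varphi=-\lambda\varphi$ with $\varphi$ real and $\|\varphi\|_2=1$, and put $\mathcal Ef=\sum_i\nu_i(f)1_{O_i}$.

With $\alpha,\tau$ as in Proposition 2(c), the operator $P_\tau(1-\mathcal E)$ has norm at most $2$ on $L^1(\pi)$. It has norm at most $4\alpha$ on $L^\infty$, because $f-\mathcal Ef$ has mean zero under every $\nu_i$. By interpolation, for small $\alpha$ and $T$,

$$\|\mathcal E\varphi\|_2\ge\|P_\tau\mathcal E\varphi\|_2\ge e^{-\lambda\tau}-\sqrt{8\alpha}\ge\tfrac12.$$

So some $i$ satisfies $\pi(\varphi1_{O_i})^2\ge\pi(O_i)/(4N)$. For this $i$, the spectral theorem gives

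$$\nu_i(P_t1_{O_i})\ge\pi(O_i)+\frac{e^{-\lambda t}}{4N},\qquad t\ge0.\tag{6.2}$$

Fix an $i$ for which (6.2) holds at $T=T_k$ for infinitely many $k$, and let $k\to\infty$ along these indices.

We use rare spikes, as in [11], and aim them at $x_i$. Let $I_j$ be independent Bernoulli variables with means $q_j=c_0a_je^{-H/T_j}$, independent also of $X_0$ and the Gaussian vectors. Define

$$\xi_j=\xi_j''=a_j^{-1}(I_j-q_j)(X_j-x_i).$$

This error is conditionally centered, and $a_j^{p-1}E_j|\xi_j''|^p\le2(2r)^pc_0e^{-H/T_j}$.

Let $n-1$ be the last index $j<k$ with $I_j=1$, and put $S=t_k-t_n$. By (2.8), such an index exists with probability tending to one, and $Se^{-H/T}$ converges in law to an exponential variable $Y$ of rate $c_0$.

Fix $K$, and condition on a sequence $\{I_j\}$ for which $1/K\le Se^{-H/T}\le K$. The spike puts $X_n$ in $B(x_i,\sqrt T)$ with probability $1-o(1)$. From $n$ to $k$, the error is a bias of size $O(e^{-H/T})$. Lemma 3 therefore couples $X_k$ to $y(S)$, for some $y\in\mathcal Y(\delta)$ with $\delta=o(T)$.

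By Proposition 2(b) and (4.2), the law of $y(T^{-1/2})$ is within $o(1)$ of $\nu_i$. The common part of these two measures has density at most $1/\pi(O_i)$. Apply (4.3) to it and integrate over $O_i$. The resulting error is at most $2\delta\Lambda=o(1)$, so (6.2) gives

$$P\{y(S)\in O_i\mid\{I_j\}\}\ge\pi(O_i)+\frac{e^{-\lambda S}}{4N}-o(1),$$

uniformly over the sequences considered.

Let $O_i'$ be a slightly larger closed ball that contains no other local minimum. Average over $\{I_j\}$, use $\lambda\le Ce^{-H/T}$, and let $K\to\infty$. Along our subsequence,

$$\liminf P\{X_k\in O_i'\}\ge\pi_0(O_i')+\frac{Ee^{-CY}}{4N}>\pi_0(O_i').$$

Since $O_i'$ is closed, $X_k$ does not converge in law to $\pi_0$. □
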